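# Riemannian Certificates for Initial State Privacy of Injective or Linear Systems Lose a Sharp Factor of 2n − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kawano, Xie and Cao calibrate Laplacian noise for initial state privacy through a Riemannian contraction condition, which certifies a bound on the incremental output gain. We determine how conservative this condition can be. For discrete-time systems of dimension $n$ that are linear or have injective dynamics, the best certified gain at any prescribed rate is at most $2n-1$ times the true gain, taken uniformly over initial times. This constant is optimal for every $n$, already for stable single-output linear systems. As in their condition, the metric is not required to be continuous. For diffeomorphisms, or injective dynamics on a compact set, continuity costs an arbitrarily small loss in rate and constant. The main step is a version of John's theorem for chains: every nested sequence of origin-symmetric convex bodies in $\mathbb R^n$ is approximated by nested ellipsoids within the optimal factor $2n-1$. Finally, a smooth non-injective planar system has gain one and no certificate at its true rate.

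## 1 Introduction

The noise needed to hide the initial state of a system depends on how strongly later outputs react to that state. This sensitivity involves all trajectories and all times, so it is usually bounded through a certificate that can be checked one step at a time. In [1], the certificate is a state- and time-dependent quadratic form on a Riemannian manifold. Any overestimate made by this form multiplies the prescribed noise. Since [1] proves only sufficiency, two questions remain. Does a certificate exist at the true decay rate? If so, how much additional noise can it require?

### Literature Review

Incremental stability and contraction analysis [2, 3] were applied to differential privacy in [4, 5], and [1] treats Riemannian adjacency and general rate sequences. Converse contraction theorems in discrete time appear in [6, 7]. The usual construction sums a Gramian along trajectories. It requires a strictly slower rate, and its bound diverges as that rate approaches the true one (Example 2.3).

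Exact rates can be retained with non-quadratic functions, such as extremal norms [8] or the Lyapunov functions of [9]. Bochi and Garibaldi [10] give a cocycle that has a continuous extremal norm but no continuous Riemannian one.

For a constant matrix, the gap between the transient peak and the best quadratic Lyapunov bound is a classical topic [11, 12]. Sharp bounds for matrix powers and exponentials were recently given in [13], which is the closest work on the size of the constant. We claim nothing new for that case. Our upper bound covers arbitrary time variation, as is needed along the trajectories of a nonlinear system.

John's theorem [14] approximates one symmetric convex body by an ellipsoid within the factor $\sqrt n$, but nested bodies need not have nested John ellipsoids. The streaming algorithm of [15] produces nested ellipsoids within a factor $O(\sqrt{n\log(R/r+1)})$ when the bodies lie between balls of radii $r$ and $R$. For a decaying system, $R/r$ is unbounded over an infinite horizon. We use the whole chain at once and remove this dependence.

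### Contribution

We obtain the following results.

1. Every nonincreasing sequence of norms on $\mathbb R^n$ is approximated by a nonincreasing sequence of Euclidean norms within the factor $2n-1$.
2. For injective or linear systems, the condition of [1, Theorem 3.3] is necessary as well as sufficient for a finite gain that is uniform over initial times. No rate is lost, and the constant grows by a factor of at most $2n-1$.
3. The factor $2n-1$ is optimal in both statements. For non-injective nonlinear systems, no finite factor suffices, even when $n=2$.

These results concern the certificate and the noise design rule of [1]. They do not assert that independent Laplacian noise is optimal among all mechanisms.

### Organization

Section 2 defines the true and certified gains. Section 3 proves the upper bound and its optimality, and Section 4 draws the consequences for noise design. Section 5 presents the non-injective example. Section 6 closes with open questions.

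### Notation

We write $|\cdot|_p$ for the $\ell_p$ norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The relation $P\preceq Q$ means that $Q-P$ is positive semidefinite. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\partial f(x)$ is the differential of $f$ at $x$. Quadratic forms on tangent spaces are written as matrices. Throughout,
$$\kappa:=2n-1 .$$

## 2 Preliminaries

Let $\mathcal M$ be a smooth connected $n$-dimensional manifold with Riemannian metric $\tilde P$ and distance $d_{\tilde P}$. We study
$$x_{k+1}=f_k(x_k),\qquad y_k=h_k(x_k)+v_k,\qquad k=0,1,2,\dots, \tag{1}$$
where $f_k:\mathcal M\to\mathcal M$ and $h_k:\mathcal M\to\mathbb R^m$ are $C^1$. All noise components are independent, and those of $v_k$ have density $(2b_k)^{-1}e^{-|v|/b_k}$. Fix a nonempty set $\mathcal C\subset\mathcal M$ with $f_k(\mathcal C)\subset\mathcal C$ for all $k$. Put $\phi_{j,k}=f_{j-1}\circ\dots\circ f_k$, with $\phi_{k,k}$ the identity.

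The system is *injective* if each $f_k$ is injective on $\mathcal C$. Sampled flows of differential equations are examples. It is *linear* if $\mathcal M=\mathbb R^n$ and all $f_k,h_k$ are linear maps, possibly singular.

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, equal to the absolute value when $m=1$. A *rate* is any positive sequence $\lambda=(\lambda_k)_{k\ge0}$.

**Definition 2.1.** The *true gain* at the rate $\lambda$ is
$$G(\lambda):=\sup\Big\{\frac{\lambda_k}{\lambda_j}\,\|\partial(h_j\circ\phi_{j,k})(x)\xi\|\ :\ j\ge k\ge0,\ x\in\mathcal C,\ \xi^\top\tilde P(x)\xi\le1\Big\}.$$

When $\mathcal C=\mathcal M$, differentiation and integration along curves show that $G(\lambda)$ is the least $c$ such that
$$\|h_j(\phi_{j,k}(x))-h_j(\phi_{j,k}(x'))\|\le c\,\frac{\lambda_j}{\lambda_k}\,d_{\tilde P}(x,x')\quad\text{for all } j\ge k \text{ and } x,x'\in\mathcal C. \tag{2}$$
This is the output incremental boundedness of [1], with a linear comparison function and uniformly over the initial time $k$.

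**Definition 2.2.** A *certificate* with rate $\lambda$ and constant $c$ is a family of quadratic forms $P(x,k)$ such that, for all $x\in\mathcal C$, $k\ge0$ and tangent vectors $\xi$,
$$\|\partial h_k(x)\xi\|^2\le\xi^\top P(x,k)\xi\le c^2\,\xi^\top\tilde P(x)\xi, \tag{3a}$$
$$\lambda_k^2\,\partial f_k(x)^\top P(f_k(x),k+1)\,\partial f_k(x)\preceq\lambda_{k+1}^2P(x,k). \tag{3b}$$
The *certified gain* $G_{\rm cert}(\lambda)$ is the infimum of such $c$, and is $\infty$ if there is no certificate.

For the Euclidean output norm, (3) is exactly the hypothesis of [1, Theorem 3.3], with $c=c_2/c_1$. That hypothesis imposes no regularity on $P$. Iterating (3b) and applying (3a) at both ends gives $G(\lambda)\le G_{\rm cert}(\lambda)$.

**Example 2.3.** Take the Euclidean output norm, let $G(\lambda)<\infty$, and let $r>1$. The Gramian
$$P(x,k)=\sum_{j\ge k}r^{-2(j-k)}\frac{\lambda_k^2}{\lambda_j^2}\,\partial(h_j\circ\phi_{j,k})(x)^\top\partial(h_j\circ\phi_{j,k})(x)$$
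is a certificate with the slower rate $(r^k\lambda_k)$ and constant $G(\lambda)/\sqrt{1-r^{-2}}$. This bound gives no information as $r\downarrow1$.

We next recall how gains determine privacy. Given $\zeta>0$, let $\epsilon_k^*$ be the least $\epsilon$ such that
$$\mathbb P\big((y_0,\dots,y_k)\in S\big)\le e^{\epsilon}\,\mathbb P\big((y'_0,\dots,y'_k)\in S\big)$$
for all Borel sets $S$ and all initial states $x_0,x_0'\in\mathcal C$ with $d_{\tilde P}(x_0,x_0')\le\zeta$. By [1, Theorem 3.2], if (2) holds in the $\ell_1$ output norm, then
$$\epsilon_k^*\le\epsilon_k(c,\lambda):=\frac{c\,\zeta}{\lambda_0}\sum_{i=0}^k\frac{\lambda_i}{b_i}. \tag{4}$$

## 3 Conservatism Analysis

We begin with an estimate for causal block matrices. It is a time-varying counterpart of the Boyd–Doyle bound [16], which controls the $\ell_1$ norm of a strictly causal impulse response by twice the sum of its Hankel singular values.

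**Lemma 3.1.** *Let $(K_{st})_{1\le t<s\le T}$ be the blocks of a strictly lower triangular block matrix, and let $\mathcal H_k=(K_{st})_{s>k,\ t\le k}$. For all $a_s,b_t\ge0$,*
$$\sum_{t<s}a_sb_t\|K_{st}\|_F\le\sum_{k=1}^{T-1}(a_{k+1}^2+b_k^2)\,\|\mathcal H_k\|_* .$$

*Proof.* By continuity, we may assume that all $a_s,b_t$ are positive. Put $\alpha_k=\sum_{s\le k}a_s^2$ and $\beta_k=\sum_{t\le k}b_t^2$. For $w\in\mathbb R$, let $\mu_{st}(w)$ be the length of
$$(\alpha_{s-1},\alpha_s)\cap(w-\beta_t,\ w-\beta_{t-1}).$$
Then
$$\int_{\mathbb R}\mu_{st}(w)\,dw=a_s^2b_t^2,\qquad\sum_t\mu_{st}(w)\le a_s^2,\qquad\sum_s\mu_{st}(w)\le b_t^2. \tag{5}$$
The sum to be estimated is therefore $\int g(w)\,dw$, where
$$g(w)=\sum_{t<s}\mu_{st}(w)\frac{\|K_{st}\|_F}{a_sb_t}.$$

Set $w_k=\alpha_k+\beta_{k-1}$. If $t<s$ and $\mu_{st}(w)>0$, then
$$w_t\le\alpha_{s-1}+\beta_{t-1}<w<\alpha_s+\beta_t\le w_s .$$
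Thus $g$ vanishes outside $[w_1,w_T]$. On $[w_k,w_{k+1}]$, only pairs with $t\le k<s$ contribute.

The singular value decomposition of $\mathcal H_k$ gives $K_{st}=L_sW_t$ for these pairs, with $\sum_s\|L_s\|_F^2=\sum_t\|W_t\|_F^2=\|\mathcal H_k\|_*$. By the Cauchy–Schwarz inequality and (5), on this interval
$$g(w)\le\Big(\sum_{t\le k<s}\mu_{st}(w)\frac{\|L_s\|_F^2}{a_s^2}\Big)^{1/2}\Big(\sum_{t\le k<s}\mu_{st}(w)\frac{\|W_t\|_F^2}{b_t^2}\Big)^{1/2}\le\|\mathcal H_k\|_* .$$
The interval has length $a_{k+1}^2+b_k^2$, and summing over $k$ proves the lemma. ∎

The next theorem is the main step. In terms of unit balls, it says that origin-symmetric convex bodies $\mathcal K_1\subset\dots\subset\mathcal K_T$ admit ellipsoids $\mathcal E_1\subset\dots\subset\mathcal E_T$ with $\mathcal E_t\subset\mathcal K_t\subset(2n-1)\mathcal E_t$.

**Theorem 3.2.** *Let $N_1\ge N_2\ge\dots\ge N_T$ be norms on $\mathbb R^n$. There are symmetric matrices $Q_1\succeq Q_2\succeq\dots\succeq Q_T$ such that*
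$$N_t(\xi)^2\le\xi^\top Q_t\xi\le(2n-1)^2N_t(\xi)^2\quad\text{for all } t \text{ and } \xi. \tag{6}$$

*Proof.* **Step 1: duality.** Let $\Xi\subset\mathbb R^n$ be a finite set containing all $e_i+e_j$, including those with $i=j$. Impose (6) and $\xi^\top(Q_t-Q_{t+1})\xi\ge0$ only for $\xi\in\Xi$. The solution set is compact and shrinks as $\Xi$ grows. It therefore suffices to show that it is nonempty for every such $\Xi$.

Suppose that it is empty. Apply Farkas' lemma, and absorb the square roots of the multipliers into the test vectors. The lower and upper bounds in (6) give finite families of vectors $\xi_{t,i}$ and $\eta_{t,j}$, respectively. Let $X_t$ and $Y_t$ be the matrices with these columns. The monotonicity constraints give matrices $\Sigma_t\succeq0$. With $\Sigma_0=\Sigma_T=0$, cancellation of the coefficient of $Q_t$ reads
$$\Sigma_{t-1}+Y_tY_t^\top=\Sigma_t+X_tX_t^\top=:S_t,\qquad 1\le t\le T. \tag{7}$$
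The constant terms satisfy
$$|p|_2>\kappa|q|_2,\qquad\text{where}\quad p_t:=\Big(\sum_iN_t(\xi_{t,i})^2\Big)^{1/2},\quad q_t:=\Big(\sum_jN_t(\eta_{t,j})^2\Big)^{1/2}. \tag{8}$$
We show that (7) and (8) are incompatible.

**Step 2: every $\Sigma_t$ may be assumed singular.** Treat $t=1,\dots,T-1$ in order, so that $\Sigma_{t-1}$ is already singular. Suppose that $\Sigma_t$ is positive definite. The matrix $\Sigma_t-Y_tY_t^\top=\Sigma_{t-1}-X_tX_t^\top$ is not positive definite. Hence $\Sigma_t-\theta Y_tY_t^\top$ is positive semidefinite and singular for some $\theta\in(0,1]$.

Take this matrix as the new $\Sigma_t$. Append the columns of $\sqrt\theta\,Y_t$ to $Y_{t+1}$, and replace $Y_t$ by $\sqrt{1-\theta}\,Y_t$. The identities (7) still hold, with the other $\Sigma_s$ unchanged and $S_t$ redefined accordingly. Since $N_{t+1}\le N_t$, the quantity $|q|_2$ does not increase, so (8) persists.

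**Step 3: a causal factorization.** We express the $X_s$ through the earlier $Y_t$, as in the factorization theory of triangular operators [17, 18]. Let $S_t^{-1/2}$ denote the Moore–Penrose inverse of $S_t^{1/2}$, and define
$$B_t=S_t^{-1/2}Y_t,\quad D_t=S_t^{-1/2}X_t,\quad U_t=S_t^{-1/2}\Sigma_{t-1}^{1/2},\quad V_t=S_t^{-1/2}\Sigma_t^{1/2}.$$
By (7), the ranges of $X_t,Y_t,\Sigma_{t-1},\Sigma_t$ lie in the range of $S_t$, and
$$B_tB_t^\top+U_tU_t^\top=D_tD_t^\top+V_tV_t^\top\preceq I_n. \tag{9}$$
Put $R_t=U_tV_{t-1}^\top$ for $t\ge2$. Since $\Sigma_{t-1}^{1/2}=V_{t-1}^\top S_{t-1}^{1/2}$, we have
$$S_1^{1/2}=B_1Y_1^\top,\qquad S_t^{1/2}=B_tY_t^\top+R_tS_{t-1}^{1/2},\qquad X_t^\top=D_t^\top S_t^{1/2}.$$
It follows that
$$X_s^\top=\sum_{t\le s}K_{st}Y_t^\top,\qquad K_{st}:=D_s^\top R_s\cdots R_{t+1}B_t,$$
where $K_{ss}=D_s^\top B_s$. For $t\le s$ we have $N_s\le N_t$. The triangle and Cauchy–Schwarz inequalities thus give $N_s(\xi_{s,i})\le\sum_{t\le s}|K_{st}^\top e_i|_2\,q_t$. Taking the $\ell_2$ norm over $i$ yields
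$$p_s\le\sum_{t\le s}\|K_{st}\|_F\,q_t. \tag{10}$$

**Step 4: the Hankel blocks.** Define
$$\mathcal W_1=B_1,\quad\mathcal W_k=\begin{bmatrix}R_k\mathcal W_{k-1}&B_k\end{bmatrix},\qquad\mathcal O_T=D_T^\top,\quad\mathcal O_k=\begin{bmatrix}D_k^\top\\ \mathcal O_{k+1}R_{k+1}\end{bmatrix}.$$
By (9), all $U_t$ and $V_t$ have operator norm at most one. Hence $R_kR_k^\top\preceq U_kU_k^\top$ and $R_{k+1}^\top R_{k+1}\preceq V_kV_k^\top$. Forward and backward induction with (9) now give $\mathcal W_k\mathcal W_k^\top\preceq I_n$ and $\mathcal O_k^\top\mathcal O_k\preceq I_n$. The block $\mathcal H_k$ of Lemma 3.1 equals $\mathcal O_{k+1}U_{k+1}V_k^\top\mathcal W_k$, so
$$2\|\mathcal H_k\|_*\le\|U_{k+1}\|_F^2+\|V_k\|_F^2 .$$

Since $\Sigma_k$ is singular, both $U_{k+1}$ and $V_k$ have rank at most $n-1$. Each term on the right is therefore at most $n-1$. Taking traces in (9) also gives
$$\|U_{k+1}\|_F^2\le n-\|B_{k+1}\|_F^2,\qquad\|V_k\|_F^2\le n-\|D_k\|_F^2 .$$
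Using the rank bound for one term and the trace bound for the other, we obtain
$$2\|\mathcal H_k\|_*\le\kappa-\|B_{k+1}\|_F^2,\qquad2\|\mathcal H_k\|_*\le\kappa-\|D_k\|_F^2. \tag{11}$$

**Step 5: conclusion.** Put $a=p/\kappa$. The diagonal blocks satisfy
$$2a_kq_k\|K_{kk}\|_F\le a_k^2\|B_k\|_F^2+q_k^2\|D_k\|_F^2 .$$
Combining this with (10), Lemma 3.1 and (11) gives
$$
\begin{aligned}
2a^\top p\le{}&\sum_{k=1}^T\big(a_k^2\|B_k\|_F^2+q_k^2\|D_k\|_F^2\big)\\
&+\sum_{k=1}^{T-1}\Big(a_{k+1}^2\big(\kappa-\|B_{k+1}\|_F^2\big)+q_k^2\big(\kappa-\|D_k\|_F^2\big)\Big)\\
\le{}&\kappa\big(|a|_2^2+|q|_2^2\big).
\end{aligned}
$$
In the last line, the Frobenius terms cancel except for $\|B_1\|_F^2$ and $\|D_T\|_F^2$, which are at most $n\le\kappa$. Substituting $a=p/\kappa$ yields $|p|_2^2\le\kappa^2|q|_2^2$, contrary to (8). ∎

To apply the theorem along a trajectory, we need to allow seminorms, singular maps and infinitely many steps.

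**Corollary 3.3.** *For $k\ge0$, let $N_k$ be seminorms on $\mathbb R^n$ and $F_k$ be $n\times n$ matrices with $N_{k+1}(F_k\xi)\le N_k(\xi)$ for all $\xi$. Then there are $Q_k$ satisfying (6) and $F_k^\top Q_{k+1}F_k\preceq Q_k$ for all $k$.*

*Proof.* Fix a horizon $T$. For all small $\delta>0$, the matrices $F_k^\delta=F_k+\delta I_n$ with $k<T$ are invertible. Define norms backward by
$$N_T^\delta=N_T+\delta|\cdot|_2,\qquad N_k^\delta=\max\{N_k,\ N_{k+1}^\delta\circ F_k^\delta\}.$$
By backward induction, $N_k^\delta\to N_k$ locally uniformly as $\delta\to0$.

The norms $N_k^\delta\circ(F_{k-1}^\delta\cdots F_0^\delta)$ are nonincreasing in $k$. Applying Theorem 3.2 to them and changing coordinates back proves the assertion for $(N_k^\delta,F_k^\delta)$ up to time $T$. The resulting matrices are bounded by (6), so a subsequential limit as $\delta\to0$ proves it for $(N_k,F_k)$ up to time $T$. The bound on each $Q_k$ does not depend on $T$. A diagonal subsequence as $T\to\infty$ completes the proof. ∎

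We can now prove a quantitative converse of [1, Theorem 3.3].

**Theorem 3.4.** *Let $\lambda$ be a rate with $G(\lambda)<\infty$.*

*(i) If the system (1) is injective or linear, it has a certificate with rate $\lambda$ and constant $(2n-1)G(\lambda)$. Consequently,*
$$G(\lambda)\le G_{\rm cert}(\lambda)\le(2n-1)\,G(\lambda).$$
*In the linear case, the certificate can be chosen independent of $x$.*

*(ii) Suppose that each $f_k$ maps $\mathcal C$ homeomorphically onto a relatively closed subset of $\mathcal C$. Then, for every $r>1$ and $c>(2n-1)G(\lambda)$, there is a certificate with rate $(r^k\lambda_k)$ and constant $c$ that is continuous in $x$.*

*Proof.* (i) On the tangent space at $x\in\mathcal C$, define the seminorm
$$N_{x,k}(\xi)=\sup_{j\ge k}\lambda_j^{-1}\|\partial(h_j\circ\phi_{j,k})(x)\xi\|,$$
in the manner of [8]. Definition 2.1 and the chain rule give
$$\|\partial h_k(x)\xi\|\le\lambda_kN_{x,k}(\xi)\le G(\lambda)\sqrt{\xi^\top\tilde P(x)\xi},\qquad N_{f_k(x),k+1}(\partial f_k(x)\xi)\le N_{x,k}(\xi).$$

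For an injective system, the map $(x,k)\mapsto(f_k(x),k+1)$ is injective. The set of all pairs $(x,k)$ is then a disjoint union of forward orbits, each starting at a pair with no preimage. On each orbit, choose bases of the tangent spaces and apply Corollary 3.3 to obtain forms $Q(x,k)$. Then $P(x,k)=\lambda_k^2Q(x,k)$ satisfies (3) with $c=\kappa G(\lambda)$.

For a linear system, neither $N_{x,k}$ nor $\partial f_k(x)$ depends on $x$, so a single application of Corollary 3.3 suffices.

(ii) Let $P^0$ be the certificate from (i). We first construct a continuous certificate up to a fixed time $T$. For $k\le T$, the map $\psi_k=\phi_{T,k}|_{\mathcal C}$ is a homeomorphism onto a closed subset of $\mathcal C$, and these subsets increase with $k$. Given $z\in\mathcal C$, let $j$ be the least index with $z\in\psi_j(\mathcal C)$. Put $x_k=\psi_k^{-1}(z)$ for $j\le k\le T$.

Choose $\delta_T,\dots,\delta_j>0$ successively so that the forms $\delta_k\tilde P(x_k)$ satisfy (3b) strictly along this orbit. Scale them by a common factor so that $\delta_k<c^2-\kappa^2G(\lambda)^2$ for all $k$. The forms $P^0(x_k,k)+\delta_k\tilde P(x_k)$ then satisfy (3) strictly for $\xi\ne0$. Extend them to continuous fields of symmetric forms $P^z(\cdot,k)$, and set $P^z(\cdot,k)=0$ for $k<j$.

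By strictness and closedness, $z$ has an open neighborhood $O_z$ in $\mathcal C$ with two properties. It misses $\psi_k(\mathcal C)$ for $k<j$. Whenever $\psi_k(x)\in O_z$, the field $P^z$ satisfies (3a) at $(x,k)$, and also (3b) if $k<T$.

Take a locally finite continuous partition of unity $(\chi_z)$ subordinate to $(O_z)$, and set
$$P_{[T]}(x,k)=\sum_z\chi_z(\psi_k(x))\,P^z(x,k).$$
The weights are constant along orbits because $\psi_{k+1}\circ f_k=\psi_k$. Hence $P_{[T]}$ is continuous, satisfies (3a) for $k\le T$, and satisfies (3b) for $k<T$.

Finally, define
$$P(x,k)=(1-r^{-2})\sum_{T\ge k}r^{-2(T-k)}P_{[T]}(x,k).$$
The series converges locally uniformly, since $0\preceq P_{[T]}\preceq c^2\tilde P$. Its weights sum to one, so (3a) holds. Applying (3b) term by term gives
$$\lambda_k^2\,\partial f_k(x)^\top P(f_k(x),k+1)\,\partial f_k(x)\preceq r^2\lambda_{k+1}^2P(x,k),$$
which is (3b) for the rate $(r^k\lambda_k)$. ∎

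The hypothesis of (ii) holds for injective systems on a compact $\mathcal C$, and for diffeomorphisms of $\mathcal C=\mathcal M$. In contrast with Example 2.3, the constant stays bounded as $r\downarrow1$.

We close this section by showing that $2n-1$ cannot be reduced. The example uses the classical device of placing widely separated time scales on a conditional basis, here the summing basis; compare [11, 16].

**Theorem 3.5.** *Let $n\ge1$ and $0<\tau<1/2$. There is a single-output linear time-invariant system on $\mathcal C=\mathbb R^n$, with a constant metric $\tilde P$ and an invertible state matrix of spectral radius $\rho<1$, that has the following properties.*

*(i) Its true gain at the rate $(\rho^k)$ is at most $1$.*

*(ii) Every certificate with a rate $(\bar\lambda^k)$, $0<\bar\lambda\le1$, and constant $c$ satisfies $\bar\lambda\ge\rho$ and $c\ge(1-2\tau)(2n-1)$.*

*Hence the constant $2n-1$ is optimal in Theorems 3.2 and 3.4.*

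*Proof.* Put $\delta=(\tau/(2n))^2$ and take
$$f(x)=Ax,\qquad h(x)=\mathbf 1^\top x,\qquad A=\operatorname{diag}(a_1,\dots,a_n),\qquad a_i=1-\delta^i .$$
Thus $\rho=a_n$. With $\sigma_i(\xi)=\xi_i+\dots+\xi_n$, define the positive definite form
$$\xi^\top\tilde P\xi=(1+\tau)\xi_n^2+(1+\tau^{-1})\sum_{i<n}\big(\sigma_i(\xi)-(-1)^{n-i}\xi_n\big)^2 .$$
Young's inequality gives $\sigma_i(\xi)^2\le\xi^\top\tilde P\xi$ for every $i$.

(i) Fix $k\ge0$. Put $\gamma_0=0$ and $\gamma_i=(a_i/\rho)^k$, so that $\gamma_0\le\gamma_1\le\dots\le\gamma_n=1$. Summation by parts gives
$$\rho^{-k}\mathbf 1^\top A^k\xi=\sum_{i=1}^n(\gamma_i-\gamma_{i-1})\,\sigma_i(\xi).$$
This is a convex combination of the $\sigma_i(\xi)$, so its square is at most $\xi^\top\tilde P\xi$.

(ii) Given a certificate, let $P$ be a limit point of the bounded averages $T^{-1}\sum_{k<T}P(0,k)$. Since $0$ is an equilibrium,
$$\mathbf 1\mathbf 1^\top\preceq P\preceq c^2\tilde P,\qquad APA\preceq\bar\lambda^2P\preceq P .$$
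As $P_{nn}\ge1$, the $(n,n)$ entry gives $\bar\lambda\ge\rho$.

The matrix $P-APA$ has entries $(1-a_ia_j)P_{ij}$. Its principal minors of order two show that, for $i<j$,
$$\frac{|P_{ij}|}{\sqrt{P_{ii}P_{jj}}}\le\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}\le\frac{2\delta^{(i+j)/2}}{\delta^i}\le\frac\tau n .$$
Therefore $(1-\tau)\Delta\preceq P\preceq(1+\tau)\Delta$, where $\Delta$ is the diagonal part of $P$.

Let $\xi=(\dots,2,-2,1)^\top$ be the vector with $\sigma_i(\xi)=(-1)^{n-i}$, and let $\xi^+=(2,\dots,2,1)^\top$. Then $\xi^\top\tilde P\xi=1+\tau$, and $\Delta$ takes the same value on $\xi$ and $\xi^+$. Consequently,
$$(2n-1)^2=(\mathbf 1^\top\xi^+)^2\le(\xi^+)^\top P\xi^+\le\frac{1+\tau}{1-\tau}\,\xi^\top P\xi\le\frac{(1+\tau)^2}{1-\tau}\,c^2 .$$
Since $\sqrt{1-\tau}/(1+\tau)\ge1-2\tau$, this proves (ii).

Letting $\tau\to0$ shows that the constant in Theorem 3.4 is optimal; for its part (ii), take $1<r\le1/\rho$. A smaller constant in Theorem 3.2 would pass unchanged through Corollary 3.3 to Theorem 3.4, so that constant is optimal as well. ∎

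## 4 Application in Laplacian Noise Design

The budget (4) is proportional to $c$ and inversely proportional to a common scale of the diversities $b_k$. A factor lost in the gain is therefore lost either in the privacy guarantee or in the noise amplitude.

**Corollary 4.1.** *Let $\mathcal C=\mathcal M$ and use the $\ell_1$ output norm. The following statements hold for every $\zeta>0$, every sequence of diversities and every $k$.*

*(i) For an injective or linear system with $G(\lambda)<\infty$, some certificate with rate $\lambda$ establishes the budget $(2n-1)\,\epsilon_k(G(\lambda),\lambda)$.*

*(ii) For the system of Theorem 3.5, every certificate with constant $c$ and rate $\lambda_k=\bar\lambda^k$, $\bar\lambda\le1$, satisfies*
$$\epsilon_k(c,\lambda)\ge(1-2\tau)(2n-1)\,\epsilon_k^* .$$

*Proof.* Part (i) follows from Theorem 3.4(i) and (4). For (ii), Theorem 3.5(i) and (4) give $\epsilon_k^*\le\zeta\sum_{i\le k}\rho^i/b_i$. On the other hand, $\epsilon_k(c,\lambda)=c\zeta\sum_{i\le k}\bar\lambda^i/b_i$, and Theorem 3.5(ii) bounds both $c$ and $\bar\lambda$ from below. ∎

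For a single output, this is precisely the design procedure of [1]. For injective or linear systems, replacing its best certificate by the exact gain at the same rate can reduce the noise amplitude by a factor arbitrarily close to $2n-1$, and never by more. For several outputs, [1] passes through the Euclidean norm at an additional cost of up to $\sqrt m$. Imposing (3a) directly in the $\ell_1$ norm avoids that cost.

Theorem 3.4 also covers parameter protection as formulated in [1, Section 4]. The augmented map $(z,\theta)\mapsto(A(\theta)z,\theta)$ is injective when every $A(\theta)$ is invertible. With $z\in\mathbb R^{n_z}$ and scalar $\theta$, the certified gain of the augmented system is then at most $2n_z+1$ times its true gain.

Taking the whole state as the output gives a converse Lyapunov theorem for time-varying linear systems. It includes the marginally stable case $\rho=1$.

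**Corollary 4.2.** *Let $\rho>0$ and $M\ge1$, and let $A_k\in\mathbb R^{n\times n}$ satisfy $|A_{j-1}\cdots A_k\xi|_2\le M\rho^{j-k}|\xi|_2$ for all $j>k\ge0$ and all $\xi$. Then there are matrices $P_k$ with*
$$I_n\preceq P_k\preceq(2n-1)^2M^2I_n,\qquad A_k^\top P_{k+1}A_k\preceq\rho^2P_k .$$

*Proof.* Apply Theorem 3.4(i) with $h_k(x)=x$, the Euclidean output norm, $\tilde P=I_n$ and $\lambda_k=\rho^k$. ∎

## 5 A Non-Injective Example

When trajectories merge, one quadratic form must serve several different pasts. We show that this can rule out every certificate at the true rate. The obstruction is related to the cocycle example in [10]. Here it occurs for the differential of a planar map, and it excludes discontinuous and time-varying metrics as well.

Let $F:\mathbb R\to\mathbb R$ be smooth with $|F'|\le1$. Suppose that $F$ takes every real value both at a point where $F'=1$ and at a point where $F'=-1$. To construct such a function, take a piecewise linear function with slopes $\pm1$ whose successive corners have heights $1,-1,2,-2,\dots$. Then convolve it with a smooth even probability density supported in $[-1/2,1/2]$.

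For $0<\rho<1$, take $\mathcal C=\mathcal M=\mathbb R^2$, $\tilde P=I_2$ and
$$f(u,w)=\rho\Big(\frac{u+w}2,\ F(w)\Big),\qquad h(u,w)=u. \tag{12}$$

**Theorem 5.1.** *The system (12) has true gain $1$ at the rate $(\rho^k)$. Every certificate with an arbitrary rate $\lambda$ and constant $c$ satisfies*
$$c^2\ge\frac3{16}\sum_{k\ge0}\frac{\rho^{2k}\lambda_0^2}{\lambda_k^2}. \tag{13}$$
*In particular, there is no certificate with rate $(\rho^k)$.*

*Proof.* The map $f$ is $\rho$-Lipschitz in the $\ell_\infty$ norm, and $|\cdot|_\infty\le|\cdot|_2$. Hence the gain is at most $1$, and the case $j=k$ in Definition 2.1 gives equality.

By the choice of $F$, the map $f$ has right inverses $g_+$ and $g_-$ with
$$\partial f(g_\pm(x))=\rho J_\pm,\qquad J_\pm=\begin{bmatrix}1/2&1/2\\0&\pm1\end{bmatrix}.$$
Fix $T$ and independent uniform signs $\omega_0,\dots,\omega_{T-1}$. Define a random trajectory backward by $x_T=0$ and $x_k=g_{\omega_k}(x_{k+1})$. Put
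$$\gamma_k=\rho^{2k}\lambda_0^2/\lambda_k^2,\qquad Q_k=\gamma_k\,\mathbb E[P(x_k,k)],\qquad\alpha_k=(Q_k)_{11}.$$
These expectations are finite averages, so no measurability of $P$ is needed. By (3a), $\alpha_k\ge\gamma_k$ and $Q_0\preceq c^2I_2$. Since $x_{k+1}$ is independent of $\omega_k$, (3b) gives
$$E_k:=Q_k-\tfrac12\big(J_+^\top Q_{k+1}J_++J_-^\top Q_{k+1}J_-\big)\succeq0 .$$

The matrix $Z=\operatorname{diag}(1/3,1)$ satisfies $\tfrac12(J_+ZJ_+^\top+J_-ZJ_-^\top)=Z$. Also $J_\pm e_1=e_1/2$. Therefore
$$\operatorname{tr}(ZQ_k)-\operatorname{tr}(ZQ_{k+1})=\operatorname{tr}(ZE_k)\ge\tfrac13(E_k)_{11}=\tfrac13\big(\alpha_k-\tfrac14\alpha_{k+1}\big).$$
Summing over $k<T$ and using $\operatorname{tr}(ZQ_T)\ge\alpha_T/3$, we obtain
$$\tfrac43c^2\ge\operatorname{tr}(ZQ_0)\ge\tfrac14\sum_{k=0}^T\alpha_k\ge\tfrac14\sum_{k=0}^T\gamma_k .$$
Letting $T\to\infty$ proves (13). ∎

For $\lambda_k=(r\rho)^k$ with $r>1$, (13) reads $c\ge(\sqrt3/4)(1-r^{-2})^{-1/2}$. Without injectivity, the Gramian bound of Example 2.3 is thus optimal up to an absolute constant.

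Choosing another rate does not remove the resulting privacy loss. Take a constant diversity $b$, and put $\ell_k=c\lambda_k/\lambda_0$ for any certificate. By (13), $\sum_k\rho^{2k}/\ell_k^2\le16/3$. Hölder's inequality gives
$$\frac1{1-\rho}\le\sum_k\rho^{2k/3}\le\Big(\sum_k\ell_k\Big)^{2/3}\Big(\frac{16}3\Big)^{1/3}.$$
Together with (4), this yields
$$\sup_k\epsilon_k^*\le\frac{\zeta}{b(1-\rho)},\qquad\sup_k\epsilon_k(c,\lambda)\ge\frac{\sqrt3}4\,\frac{\zeta}{b(1-\rho)^{3/2}} .$$
The ratio of the best certified total budget to the true one is unbounded as $\rho\uparrow1$, although the dimension remains two.

## 6 Conclusions

For injective or linear systems of dimension $n$, the Riemannian condition of [1] can be met at every rate for which the true gain is finite. Its worst-case overestimate of that gain, and hence of the noise prescribed from it, is exactly $2n-1$. The same number is the optimal factor for approximating nested symmetric convex bodies by nested ellipsoids. For non-injective nonlinear systems, no bound in terms of the dimension exists.

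The certificates in Theorem 3.4 come from an existence argument and may depend on entire trajectories. We leave open how to compute them efficiently for nonlinear systems, and which systems admit a continuous certificate with no loss of rate.
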